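# Hidden Orders: The Cost of Comparing Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether two generative models produce the same distribution is a basic step in evaluating and auditing them. For autoregressive models of length $n$, the total variation distance can be estimated to accuracy $\varepsilon$ from $O(n/\varepsilon^2)$ network evaluations. Masked diffusion models expose similar conditional probabilities, but generate in a random order that the output does not record. We show that this makes comparison exponentially harder, and we determine the exponent. If every prediction is within $\delta^2$ of a true conditional in $\chi^2$-divergence, then $\exp(\Theta(\delta^2n))$ evaluations are necessary and sufficient, up to polynomial factors. The same examples show that the variational perplexity bound cannot be improved beyond a constant factor at lower cost. If the output carries at most $I\gg\log n$ nats about the order and there are at least $n$ tokens in the vocabulary, the optimal cost is $\exp((1+o(1))\min\{I/\varepsilon,n\log2\})$. When the denoisers are given as circuits, the problem is complete for statistical zero knowledge.

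## 1 Introduction

Estimating the distance between two high-dimensional distributions takes exponentially many samples in general. Access to conditional distributions removes this barrier. Polynomial algorithms are known given probability evaluations (Canonne and Rubinfeld, 2014), subcube samples (Kumar et al., 2025; Adar, 2025), or the next-token distributions of a language model (Price et al., 2026). They all obtain the likelihood of a sample, directly or through the chain rule.

Masked diffusion models (Austin et al., 2021; Sahoo et al., 2024; Shi et al., 2024) also return conditional probabilities. A learned denoiser, however, need not be consistent with any joint distribution. Each generation order then defines its own distribution, and the model is the average of all $n!$ of them. This average is commonly called intractable, and variational bounds are reported in its place. The number of terms alone does not rule out an efficient approximation. To our knowledge, neither a polynomial algorithm nor a superpolynomial lower bound was known for comparing these models.

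We settle this question. Hardness for general latent-variable samplers does not apply directly, because a masked sampler has no private memory and never erases a token. We show that the generation order can still hide a seed of linear length, even when each prediction is almost exact.

**Contributions.** For fixed accuracy $\varepsilon<1/2$, we obtain the following bounds. The three measures of inconsistency are defined in Section 3.

| Promise on the denoisers | Evaluations needed to estimate total variation |
|---|---|
| None | $2^{\Theta(n)}$, and $2^{(1-o(1))n}$ with at least $n$ tokens |
| Accuracy $\delta\le1/2$, where $\delta^2n\gg\log n$ | $\exp(\Theta(\delta^2n))$ |
| Order information at most $I\gg\log n$, at least $n$ tokens | $\exp((1+o(1))\min\{I/\varepsilon,n\log 2\})$ |
| Swap defect at most $\gamma$ | polynomial if $\gamma=O(n^{-3/2})$, superpolynomial if $\gamma\gg n^{-3/2}\sqrt{\log n}$ |

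The lower bounds hold for all adaptive randomized algorithms. We also prove a lower bound for perplexity evaluation and classify the white-box problem.

## 2 Background

Let $\mathcal V$ be a finite vocabulary and $n\ge2$. Logarithms are natural.

### 2.1 Masked Diffusion Models

A *state* $z$ is a sequence of length $n$ in which some positions are masked. We write $x_S$ for the state that reveals $x\in\mathcal V^n$ on $S\subseteq[n]$. A *denoiser* $p$ assigns a distribution $p_i(\cdot\mid z)$ on $\mathcal V$ to each state $z$ and masked position $i$.

A *run* draws a uniform permutation $\pi$ and reveals the positions in that order, sampling each token from the denoiser. Its output $X$ has conditional and marginal laws

$$
P_\pi(x)=\prod_{s=1}^n p_{\pi_s}\bigl(x_{\pi_s}\mid x_{\{\pi_1,\dots,\pi_{s-1}\}}\bigr),
\qquad P(x)=\mathbb E_\pi P_\pi(x).
$$

This is the exact continuous-time sampler for a time-independent denoiser (Hoogeboom et al., 2022; Zheng et al., 2025). For a second denoiser $q$, we write $Q_\pi$ and $Q$.

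### 2.2 Distance Estimation

One *evaluation* submits any state to a denoiser and returns the exact predictions at all masked positions. An algorithm *estimates* $\mathrm{TV}(P,Q)$ if its output is within $\varepsilon$ with probability at least $2/3$. Its cost is the worst-case number of evaluations, and computation is free.

When likelihoods are available, one can average $O(\varepsilon^{-2})$ samples in the identity

$$
\mathrm{TV}(P,Q)=\mathbb E_{X\sim P}\left(1-\frac{Q(X)}{P(X)}\right)_+ . \tag{1}
$$

If $P_\pi$ and $Q_\pi$ do not depend on $\pi$, this costs $O(n/\varepsilon^2)$ evaluations.

## 3 Order Dependence

We measure inconsistency at the level of one prediction, one pair of steps, and one complete run.

**Definition 3.1 (Measures of Inconsistency).**

1. A denoiser $p$ is *$\delta$-accurate* if some distribution $\mu$ on $\mathcal V^n$ satisfies
$$\chi^2\bigl(p_i(\cdot\mid z)\,\|\,\mu_i(\cdot\mid z)\bigr)\le\delta^2$$
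at every state of positive $\mu$-probability and every masked position. Here $\mu_i(\cdot\mid z)$ is the conditional marginal of $\mu$.
2. Let $\pi^{(s)}$ be $\pi$ with steps $s$ and $s+1$ exchanged. The *swap defect* $\gamma(p)\in[0,\infty]$ is given by
$$\gamma(p)^2=\frac1{n-1}\sum_{s=1}^{n-1}\mathbb E\left[\log^2\frac{P_\pi(X)}{P_{\pi^{(s)}}(X)}\right].$$
3. The *order information* is the mutual information
$$I(p)=\mathbb E\log\frac{P_\pi(X)}{P(X)}.$$

Expectations are over a run $(\pi,X)$. The distribution $\mu$ is unknown to the algorithm and may differ between the two denoisers.

The swap defect is local: all but two factors of each likelihood cancel in its ratio. It nevertheless controls the order information.

**Proposition 3.2 (From Swaps to Orders).** *For an absolute constant $C$, every denoiser satisfies $I(p)\le C\gamma(p)^2n^3\log n$.*

The proof is in Appendix A.1.

## 4 An Order-Sampling Estimator

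### 4.1 Finite Mixtures of Orders

Draw $N$ independent uniform orders. Let $P_N$ and $Q_N$ be the averages of $P_\pi$ and $Q_\pi$ over them. These are mixtures of $N$ autoregressive models, so each likelihood costs $Nn$ evaluations.

**Proposition 4.1 (Approximation by Sampled Orders).** *For every $L>0$,*

$$
\mathbb E\,\mathrm{TV}(P_N,P)\le\frac{I(p)+1}{L}+\frac12\sqrt{\frac{e^L}{N}}.
$$

*If $p$ is $\delta$-accurate, then also $\mathbb E\,\mathrm{TV}(P_N,P)\le\frac12\sqrt{e^{\delta^2n}/N}$.*

This is a standard soft-covering calculation, included in Appendix A.2.

### 4.2 Estimating the Distance

The estimator applies (1) to $P_N$ and $Q_N$, with fresh orders for each sample. Alternatively, the exact likelihood can be computed by a recursion over subsets.

**Proposition 4.2 (Upper Bounds).** *The distance $\mathrm{TV}(P,Q)$ can be estimated at each of the following costs:*

1. *$O(n\varepsilon^{-4}e^{\delta^2n})$, if both denoisers are $\delta$-accurate.*
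2. *$O\bigl(n\tau^{-4}e^{(I+1)/(\varepsilon-2\tau)}\bigr)$ for any $0<\tau<\varepsilon/2$, if $I(p),I(q)\le I$.*
3. *$O(2^n\varepsilon^{-2})$, for arbitrary denoisers.*

Appendix A.3 gives the proof. These algorithms make no attempt to search for the orders that explain a sample. Our main results show that, in the worst case, such a search cannot remove the exponential cost.

## 5 Theoretical Analysis

### 5.1 Nearly Uniform Denoisers

Let $U$ be uniform on $\{-1,1\}^n$. It is generated by the denoiser that always predicts a fair coin.

**Theorem 5.1 (Exponential Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $0<\delta\le1/2$ and $\delta^2n\ge c^{-1}\log n$. Consider binary denoisers whose predicted probabilities all lie in $[\frac{1-\delta}2,\frac{1+\delta}2]$ and whose swap defect is at most $\delta/(cn)$. Distinguishing the following cases with probability $2/3$ requires at least $e^{c\delta^2n}$ evaluations:*

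- *(a) $\mathrm{TV}(P,U)\le e^{-c\delta^2n}$ and $\mathrm{KL}(U\|P)\le e^{-c\delta^2n}$.*
- *(b) $\mathrm{TV}(P,U)\ge1-e^{-c\delta^2n}$ and $\mathrm{KL}(U\|P)\ge c\delta^2n$.*

The proof is in Appendix B. The earliest tokens carry a weak signal that identifies a seed. The denoiser decodes this seed and biases other tokens toward the corresponding entry of a hidden table. It then fills the remaining positions with fair coins, which dilutes the signal until the seed is no longer identifiable. The output is close to uniform when the table entries are independent, and far from uniform when they repeat often. Telling these tables apart requires finding a collision.

**Corollary 5.2 (Thresholds for Efficient Comparison).** *Fix $\varepsilon\in(0,1/2)$ and let $n\to\infty$.*

1. *For $\delta$ as in Theorem 5.1, comparing $\delta$-accurate denoisers has optimal cost $\exp(\Theta(\delta^2n))$.*
2. *Comparing denoisers with swap defect at most $\gamma$ has polynomial cost if $\gamma=O(n^{-3/2})$. The cost is superpolynomial if $\gamma\gg n^{-3/2}\sqrt{\log n}$.*

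The same examples limit likelihood evaluation. For data distributed as $U$, the cross entropy and its variational bound are

$$
\mathcal H=-\mathbb E_{X\sim U}\log P(X),
\qquad
\mathcal L=-\mathbb E_{X\sim U}\mathbb E_\pi\log P_\pi(X).
$$

**Corollary 5.3 (Perplexity).** *Every denoiser in the class of Theorem 5.1 satisfies $0\le\mathcal L-\mathcal H\le\delta^2n$. Estimating $\mathcal H$ within $c\delta^2n/3$ on this class requires $e^{c\delta^2n}$ evaluations.*

Both corollaries are proved in Appendix B.3. On this class, an exponential budget is needed to improve the worst-case error of the variational bound by more than a constant factor.

### 5.2 The Exact Exponent

For large vocabularies, we identify the leading constant in the exponent.

**Theorem 5.4 (Optimal Cost).** *Fix $\varepsilon\in(0,1/2)$. Let $n\to\infty$, with $|\mathcal V|\ge n$ and $I/\log n\to\infty$. The optimal cost of estimating $\mathrm{TV}(P,Q)$ over all denoisers with $I(p),I(q)\le I$ is*

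$$
\exp\Bigl((1+o(1))\min\{I/\varepsilon,\;n\log2\}\Bigr).
$$

*In particular, without a promise on the denoisers, it is $2^{(1-o(1))n}$.*

The proof is in Appendix C. The better of order sampling and subset recursion therefore attains the optimal exponent. The hard instance uses the mask itself as the seed and writes a table entry into the output through a secret-sharing code.

### 5.3 White-Box Access

Access to the description of the denoisers does not remove the difficulty.

**Theorem 5.5 (Computational Complexity).** *Suppose $p$ and $q$ are given as Boolean circuits that output rational probabilities. Distinguishing $\mathrm{TV}(P,Q)\ge2/3$ from $\mathrm{TV}(P,Q)\le1/3$ is complete for $\mathsf{SZK}$, the class of promise problems with statistical zero-knowledge proofs.*

The proof is in Appendix D. For autoregressive circuits, (1) solves the same problem in randomized polynomial time.

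**Remark 5.6.** These are worst-case results for uniformly random, one-token-at-a-time generation. They do not assert that a particular trained network is hard to evaluate. If the next position is a deterministic function of the state, the order can be reconstructed from the output and the likelihood is tractable (Turok et al., 2026).

## 6 Related Work

**Comparing Generative Models.** The closest work is that of Price et al. (2026) on total variation estimation for autoregressive models. Polynomial bounds under subcube or prefix sampling are given by Adar et al. (2024), Kumar et al. (2025) and Adar (2025). Their oracles supply conditionals of the distribution being tested, which a learned denoiser need not do. Exact computation of total variation is $\#\mathsf P$-complete even for product distributions (Bhattacharyya et al., 2023), where additive estimation is easy. Sahai and Vadhan (2003) proved $\mathsf{SZK}$-completeness for general sampling circuits.

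**Likelihoods and Inconsistent Conditionals.** Averaging over orders appears in Uria et al. (2014), and Burda et al. (2016) use importance sampling to tighten variational bounds. Chatterjee and Diaconis (2018) determine the sample size needed by importance sampling. McAllester and Stratos (2020) prove limits on estimating information from samples. Our lower bounds cover arbitrary adaptive access to the denoiser. Pairwise compatibility of conditionals is a classical notion (Arnold and Press, 1989) and has been studied for masked language models (Torroba Hennigen and Kim, 2023). The swap defect is a diagnostic of this kind, and our contribution is its threshold.

**Tools.** We use soft covering (Wyner, 1975; Han and Verdú, 1993) and polynomial ramp secret sharing (Shamir, 1979; Blakley and Meadows, 1984). Lemma C.2 follows the moment-matching method of Raskhodnikova et al. (2009), Valiant and Valiant (2011), and Wu and Yang (2016).

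## 7 Conclusions

Comparing masked diffusion models requires exponentially many network evaluations, even for small perturbations of a perfect denoiser. We determined the order of the exponent in terms of prediction error, and its leading constant in terms of order information. The leading constant for binary vocabularies remains open, as does the $\sqrt{\log n}$ gap in the swap-defect threshold.

## A Proofs for the Upper Bounds

We use the logarithmic Sobolev inequality for random transpositions.

**Lemma A.1 (Diaconis and Saloff-Coste, 1996; Lee and Yau, 1998).** *Let $\pi$ be uniform, and let $\pi^{ij}$ exchange its entries $i$ and $j$. For an absolute constant $C$, every real function $h$ with $\mathbb Eh(\pi)^2=1$ satisfies*

$$
\mathbb E[h^2\log h^2]\le\frac{C\log n}{n}\sum_{i<j}\mathbb E\bigl(h(\pi)-h(\pi^{ij})\bigr)^2.
$$

### A.1 Proof of Proposition 3.2

A transposition is a product of fewer than $2n$ adjacent transpositions, each used at most twice. By Cauchy–Schwarz, each summand in Lemma A.1 is at most $4n\sum_s\mathbb E(h(\pi)-h(\pi^{(s)}))^2$. Hence

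$$
\mathbb E[h^2\log h^2]\le2Cn^2\log n\sum_s\mathbb E\bigl(h(\pi)-h(\pi^{(s)})\bigr)^2.
$$

The inequality $1-e^{-y}\le y$ gives, with the convention $0\cdot\infty=0$,

$$
(\sqrt a-\sqrt b)^2\le\tfrac14a\log^2(a/b)+\tfrac14b\log^2(b/a).
$$

Apply both displays to $h(\pi)^2=P_\pi(x)/P(x)$ and average over $x\sim P$. The entropy becomes $I(p)$. Since $\pi\mapsto\pi^{(s)}$ is an involution preserving the uniform law, the sum over $s$ becomes at most $\frac12(n-1)\gamma(p)^2$. ∎

### A.2 Proof of Proposition 4.1

Let $\iota=\log(P_\pi(X)/P(X))$ on a run. For $y>0$ we have $\Pr(\iota<-y)\le e^{-y}$, so the negative part of $\iota$ has mean at most one. Markov's inequality gives $\Pr(\iota>L)\le(I(p)+1)/L$.

Split $P_\pi(x)$ according to whether it exceeds $e^LP(x)$. The part above this threshold has expected total mass $\Pr(\iota>L)$, and so contributes at most that amount to $\mathbb E\,\mathrm{TV}(P_N,P)$. The other part has second moment at most $e^LP(x)^2$. Its contribution is at most

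$$
\frac12\sum_x\sqrt{e^LP(x)^2/N}=\frac12\sqrt{e^L/N}.
$$

If $p$ is $\delta$-accurate, every $P_\pi$ is supported on the support of $\mu$. Summing out the coordinates in reverse generation order gives $\sum_xP_\pi(x)^2/\mu(x)\le(1+\delta^2)^n$. Cauchy–Schwarz then gives

$$
\mathbb E\,\mathrm{TV}(P_N,P)\le\frac1{2\sqrt N}\sum_x\sqrt{\mathbb E_\pi P_\pi(x)^2}\le\frac12\sqrt{\frac{(1+\delta^2)^n}{N}}. \qquad ∎
$$

### A.3 Proof of Proposition 4.2

One trial draws $N$ orders, samples $X\sim P_N$, and records $(1-Q_N(X)/P_N(X))_+$. It costs at most $3Nn$ evaluations and has mean $T_N=\mathbb E\,\mathrm{TV}(P_N,Q_N)$. By Chebyshev's inequality, the average of $\lceil\tau^{-2}\rceil$ trials is within $\tau$ of $T_N$ with probability at least $3/4$. Convexity and the triangle inequality give

$$
0\le T_N-\mathrm{TV}(P,Q)\le\mathbb E\,\mathrm{TV}(P_N,P)+\mathbb E\,\mathrm{TV}(Q_N,Q).
$$

For part 1, take $N=\lceil4e^{\delta^2n}/\varepsilon^2\rceil$ and $\tau=\varepsilon/2$.

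For part 2, take $L=(I+1)/(\varepsilon-2\tau)$ and $N=\lceil e^L/\tau^2\rceil$. The bias lies in $[0,2(\varepsilon-2\tau)+\tau]$. Subtracting $\varepsilon-2\tau$ from the average leaves error at most $\varepsilon$.

For part 3, fix $x$ and define

$$
D(\varnothing)=1,\qquad D(S)=\frac1{|S|}\sum_{i\in S}D(S\setminus\{i\})\,p_i(x_i\mid x_{S\setminus\{i\}}).
$$

Conditioning on the last position of a uniform order of $S$ shows that $D([n])=P(x)$. This takes fewer than $2^n$ evaluations. Now apply (1). ∎

## B Nearly Uniform Denoisers

Assume $\delta^2n\ge c^{-1}\log n$, where $c$ will be chosen small. In particular, $n$ is large. Call a quantity *negligible* if it is at most $e^{-c'\delta^2n}$ for an absolute constant $c'>0$ that does not depend on $c$. For small enough $c$, multiplication by a fixed power of $n$ preserves this property.

### B.1 The Construction and Its Properties

Set

$$
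\ell=\lfloor2^{-17}n\rfloor,\qquad
K=\lceil\exp(2^{-12}\delta^2\ell)\rceil,\qquad
M=\lfloor\exp(2^{-9}\delta^2\ell^2/n)\rfloor.
$$

Split the positions into a *key* set $A$ and a *payload* set $B$, with $|B|=\lfloor n/2\rfloor$. Any $\ell$ prescribed steps of a uniform order contain at least $\ell/4$ key positions, except with probability $e^{-\ell/32}$. The same holds for payload positions. This follows from Hoeffding's inequality for sampling without replacement, since $|A|,|B|\ge3n/8$.

For each seed $r\in[K]$, fix words $g_r\in\{-1,1\}^A$ and $f_r\in\{-1,1\}^B$. Define

$$
\nu(x)=\frac1{K2^n}\sum_{r=1}^K\prod_{i\in A}(1+\delta g_{r,i}x_i),
\qquad
\hat r(z)=\arg\max_r\langle z_A,g_r\rangle.
$$

Masked entries count as zero, and ties go to the smallest seed. Define two schedules,

$$
u_s=\min\{1,(4-s/\ell)_+\},\qquad v_s=(1-|s/\ell-3|)_+.
$$

Both take values in $[0,1]$, change by at most $1/\ell$ per step, and vanish for $s\ge4\ell$. For $s\le2\ell$, we have $u_s=1$ and $v_s=0$.

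At a state $z$ with $s$ revealed positions, the denoiser acts as follows.

- If $s<2\ell$, it returns the conditional marginals of $\nu$.
- If $s\ge2\ell$, it predicts mean $\delta u_sg_{\hat r(z),i}$ for $i\in A$ and mean $\delta v_sf_{\hat r(z),i}$ for $i\in B$.

All predicted means lie in $[-\delta,\delta]$. Each evaluation reads at most one entry of the table $f$.

We compare a run with an *ideal process*. This process draws a uniform order and an independent uniform seed $R$. Given these, its tokens are independent. A position $i$ preceded by $s$ others has mean $\delta u_sg_{R,i}$ if $i\in A$ and $\delta v_sf_{R,i}$ if $i\in B$. Write $Z_s$ for its state after $s$ steps and $P^*$ for its output law. Let

$$
\mathcal G=\bigl\{\langle (Z_s)_A,g_R-g_r\rangle>\delta\ell/8\ \text{ for all } r\ne R \text{ and } \ell\le s\le4\ell\bigr\}.
$$

The failure probability $\beta=\Pr(\mathcal G^c)$ depends on $g$ but not on $f$.

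**Lemma B.1 (The seed is remembered).** *A run and the ideal process can be coupled so that they agree on $\mathcal G$. Hence $\mathrm{TV}(P,P^*)\le\beta$. If the words $g_r$ are independent and uniform, then $\mathbb E_g\beta$ is negligible.*

*Proof.* Given the order, the first $2\ell$ tokens of both processes follow the corresponding marginal of $\nu$, so we take them equal. After that, the two conditional laws of the next token agree whenever $\hat r(Z_s)=R$ or $s\ge4\ell$. Use the same token until this first fails, and let the run continue independently afterward. This is the required coupling.

To bound $\mathbb E_g\beta$, condition on $R$, $g_R$, and an order with at least $\ell/4$ key positions among its first $\ell$ steps. Fix $r\ne R$ and $s\in[\ell,4\ell]$. The margin in $\mathcal G$ is a sum of at most $4\ell$ independent variables in $[-2,2]$. Their means are nonnegative and sum to at least $\delta\ell/4$. By Hoeffding's inequality, the margin is at most $\delta\ell/8$ with probability at most

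$$
\exp\left(-\frac{2(\delta\ell/8)^2}{64\ell}\right)=\exp(-2^{-11}\delta^2\ell).
$$

A union bound gives $\mathbb E_g\beta\le e^{-\ell/32}+n\exp(-2^{-12}\delta^2\ell)$. ∎

**Lemma B.2 (Independent entries).** *If all words $g_r$ and $f_r$ are independent and uniform, then $\mathbb E\,\chi^2(P^*\|U)$ is negligible.*

*Proof.* Let $\sigma_r=(g_r,f_r)$. Let $\lambda_i(\pi)\in[0,1]$ be the schedule value used at position $i$. Then $P^*/U=K^{-1}\sum_rh_r$, where

$$
h_r(x)=\mathbb E_\pi\prod_i\bigl(1+\delta\lambda_i(\pi)\sigma_{r,i}x_i\bigr).
$$

For fixed $x$, the variables $h_r(x)$ are independent with mean one. Let $T$ and $T'$ be the sets of the first $4\ell$ positions of two independent orders $\pi$ and $\pi'$. Then

$$
\begin{aligned}
\mathbb Eh_r(x)^2
&=\mathbb E_{\pi,\pi'}\prod_i\bigl(1+\delta^2\lambda_i(\pi)\lambda_i(\pi')\bigr)
\le\mathbb E(1+\delta^2)^{|T\cap T'|}\\
&\le\left(1+\frac{4\delta^2\ell}n\right)^{4\ell}
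\le\exp(2^{-13}\delta^2\ell).
\end{aligned}
$$

The second inequality expands the power as a sum over $J\subseteq T\cap T'$ and uses $\Pr(J\subseteq T')\le(4\ell/n)^{|J|}$. Dividing by $K$ gives $\mathbb E\,\chi^2(P^*\|U)\le\exp(-2^{-13}\delta^2\ell)$. ∎

**Lemma B.3 (Repeated entries).** *If $f$ takes at most $M$ values, there is a set $E$ for which $U(E)$ and $P^*(E^c)$ are negligible.*

*Proof.* Let $E=\{x:\max_r\langle x_B,f_r\rangle\ge\delta\ell/16\}$. Hoeffding's inequality gives

$$
U(E)\le M\exp\bigl(-\delta^2\ell^2/(256n)\bigr)\le1/M.
$$

At least $\ell$ steps have $v_s\ge1/2$. Except with probability $e^{-\ell/32}$, at least $\ell/4$ of them reveal payload positions. Given such an order and the seed, $\langle X_B,f_R\rangle$ is a sum of $|B|$ independent signs with mean at least $\delta\ell/8$. Hoeffding's inequality now gives $P^*(E^c)\le e^{-\ell/32}+M^{-2}$. ∎

**Lemma B.4 (Swap defect).** *We have $\gamma(p)^2\le16\delta^2/\ell^2+64\delta^2\beta$.*

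*Proof.* Consider consecutive steps that reveal $i$ and $j$, starting from a state $z$ with $s$ revealed positions. Write $z^i$ and $z^j$ for $z$ with $X_i$ or $X_j$ added. The logarithmic swap ratio is

$$
\log\frac{p_i(X_i\mid z)}{p_i(X_i\mid z^j)}+\log\frac{p_j(X_j\mid z^i)}{p_j(X_j\mid z)}. \tag{2}
$$

Since $\log(1+y)$ is $2$-Lipschitz on $[-1/2,1/2]$, its absolute value is always at most $8\delta$. It vanishes for $s\le2\ell-2$ by the chain rule for $\nu$, and for $s\ge4\ell$ because all predictions are uniform.

Suppose $2\ell-1\le s<4\ell$ and $\mathcal G$ holds in the coupling. One more token changes each margin by at most $2<\delta\ell/8$. Thus $\hat r=R$ at $z$, $z^i$ and $z^j$.

If $s\ge2\ell$, each predicted mean in (2) changes by at most $\delta/\ell$. If $s=2\ell-1$, the posterior odds under $\nu$ of a seed $r\ne R$ against $R$ are

$$
\exp\bigl(-\operatorname{artanh}(\delta)\langle z_A,g_R-g_r\rangle\bigr)\le e^{-\delta^2\ell/8}.
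$$

The posterior mass outside $R$ is at most $Ke^{-\delta^2\ell/8}\le1/(2\ell)$, so again each mean changes by at most $\delta/\ell$. On $\mathcal G$, the absolute value of (2) is therefore at most $4\delta/\ell$. ∎

### B.2 Proof of Theorem 5.1

**Step 1: two random denoisers.** In both ensembles, the words $g_r$ are independent and uniform. In the first, so are the words $f_r$. In the second, $f_r=w_{j(r)}$, where $w_1,\dots,w_M$ are uniform words and the indices $j(r)$ are uniform in $[M]$, all independently.

**Step 2: the promises hold.** Apply Markov's inequality to Lemmas B.1 and B.2. In each ensemble, with probability at least $0.99$, the number $\beta$ is negligible and, in the first ensemble, so is $\chi^2(P^*\|U)$. On this event, Lemma B.4 gives $\gamma(p)\le9\delta/\ell\le\delta/(cn)$.

In the first ensemble, $\mathrm{TV}(P,U)$ is then negligible. Since $|\log(P/U)|\le n$ everywhere,

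$$
\mathrm{KL}(U\|P)\le\sum_x\bigl(U(x)-P(x)\bigr)\log\frac{U(x)}{P(x)}\le2n\,\mathrm{TV}(P,U)
$$

is negligible too.

In the second ensemble, Lemmas B.1 and B.3 make $U(E)$ and $P(E^c)$ negligible. Thus $1-\mathrm{TV}(P,U)$ is negligible. Data processing gives

$$
\mathrm{KL}(U\|P)\ge U(E^c)\log\frac1{P(E^c)}-\log2=\Omega(\delta^2n).
$$

For small $c$, these are cases (a) and (b).

**Step 3: distinguishing requires a collision.** Give the algorithm $g$ for free and replace each evaluation by one lookup in $f$. In the second ensemble, a lookup at a new seed returns a fresh uniform word unless its index $j(r)$ has already appeared. The transcripts of $k$ adaptive lookups in the two ensembles can therefore be coupled to agree, except with probability $k^2/(2M)$.

A correct algorithm answers (a) with probability at least $0.66$ in the first ensemble and at most $0.34$ in the second. Hence $k^2\ge0.64M$. This gives $k\ge e^{c\delta^2n}$ for small $c$. ∎

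### B.3 Proofs of Corollaries 5.2 and 5.3

The denoisers in Theorem 5.1 are $\delta$-accurate with $\mu=U$. Estimating their distance from the uniform denoiser separates (a) from (b). Together with Proposition 4.2(1), this proves Corollary 5.2(1).

If $\gamma=O(n^{-3/2})$, Proposition 3.2 gives $I=O(\log n)$, and Proposition 4.2(2) with $\tau=\varepsilon/4$ has polynomial cost. If $\gamma\gg n^{-3/2}\sqrt{\log n}$, apply Theorem 5.1 with $\delta=\min\{c\gamma n,1/2\}$, for which $\delta^2n\gg\log n$.

For Corollary 5.3, a prediction with mean $y\in[-\delta,\delta]$ has expected loss $\log2-\frac12\log(1-y^2)\le\log2+\delta^2$ on a fair coin. With Jensen's inequality, this gives

$$
n\log2\le\mathcal H\le\mathcal L\le n\log2+\delta^2n.
$$

Finally, $\mathcal H=n\log2+\mathrm{KL}(U\|P)$. Its values in cases (a) and (b) differ by more than $2c\delta^2n/3$. ∎

## C The Exact Exponent

### C.1 Using the Mask as a Seed

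Let positions $1,\dots,b$ be *carriers* and the next $k$ positions be *clocks*. Any remaining positions always receive $0$. Let $m>b$ be prime, $a=\lfloor b/2\rfloor$, and $1\le t\le b-a$. For $v\in\mathbb F_m^a$ and $u\in\mathbb F_m^t$, define

$$
\phi_{v,u}(y)=\sum_{j=0}^{a-1}v_jy^j+\sum_{j=0}^{t-1}u_jy^{a+j}.
$$

Given $u$, the values at any $a$ carriers determine $v$ bijectively. The values at any $a+t$ carriers determine $(v,u)$ bijectively.

Let $F$ be a table from sets of clocks to $\mathbb F_m^t$. At a state $z$, let $s$ count the revealed carriers and let $R(z)$ be the set of revealed clocks with value $0$. Define a denoiser $p^F$ as follows.

| Phase | Clock token | Token at carrier $i$ |
|---|---|---|
| Early: $s<a$ | $0$ | uniform in $\mathbb F_m$ |
| Middle: $a\le s<a+t$ | $1$ | $\phi_{v,u}(i)$, where $u=F(R(z))$ and $v$ fits $a$ revealed carriers |
| Late: $s\ge a+t$ | $0$ | $\phi_{v,u}(i)$, where $(v,u)$ fits $a+t$ revealed carriers |

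The fit uses the revealed carriers of lowest index, so the rule is defined at every state. Each evaluation reads at most one entry of $F$. The *reference denoiser* $p^0$ is the same, except that carriers are uniform in the middle phase too.

For an order $\pi$, let $R$ and $W$ be the sets of clocks revealed in the early and middle phases.

**Lemma C.1 (Output law).** *The output of either denoiser is the same injective function of a triple $(W,u,v)$. Under $p^F$, we have $u=F(R)$, and $v$ is uniform and independent of $\pi$. Under $p^0$, the pair $(u,v)$ is uniform and independent of $\pi$. With $H$ denoting entropy and $h_2$ binary entropy,*

$$
I(p^0)=H(W)\le k\,h_2\!\left(\frac t{b+1}\right),\qquad I(p^F)\le H(W)+t\log m.
$$

*Proof.* Clocks revealed in the middle phase receive $1$, so $R(z)=R$ throughout that phase. Given $\pi$, the first $a$ carrier tokens are uniform. Together with $u=F(R)$, they determine a uniform $v$. By induction, every later carrier token lies on the same polynomial $\phi_{v,u}$. Under $p^0$, the first $a+t$ carrier tokens are uniform and determine a uniform pair $(v,u)$.

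The final clock values encode $W$, and the carrier values encode $(u,v)$. Hence $I(p^0)=H(W)$ and $I(p^F)=H(W,F(R))$. The number of carriers preceding a given clock is uniform on $\{0,\dots,b\}$, so that clock lies in $W$ with probability $t/(b+1)$. Subadditivity of entropy gives both bounds. ∎

Early and late clocks both display $0$, which hides the seed $R$. We combine this with a sample complexity bound, whose proof we include for completeness.

**Lemma C.2 (Distance to uniformity from samples).** *Fix $\eta\in(0,1/2)$, and let $U_M$ be uniform on $[M]$. For all large $M$, no algorithm using at most $M^{1-\eta}$ samples from $D$ distinguishes $\mathrm{TV}(D,U_M)\le\eta$ from $\mathrm{TV}(D,U_M)\ge1-\eta$ with probability $0.6$.*

*Proof.* Fix an integer $d\ge1/\eta$ and a large constant $\rho$. For $0\le j\le d$, put

$$
y_j=\rho^j,\qquad w_j=\prod_{l\ne j}(y_l-y_j)^{-1}.
$$

The sign of $w_j$ is $(-1)^j$. The divided-difference identity gives $\sum_jw_jy_j^r=0$ for $0\le r<d$. Normalizing $|w_j|$ on the even and odd indices thus gives two probability laws $\omega_0,\omega_1$ on the points $y_j$ whose moments agree through order $d-1$. As $\rho\to\infty$, we have $|w_j/w_0|\sim\rho^{-j(j-1)/2}$. We may therefore fix $\rho>1/\eta$ with $\omega_0(\{1\})>1-\eta$.

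For $i\in\{0,1\}$, let $Y^{(i)}$ equal $y_j$ with probability $\omega_i(\{y_j\})/y_j$, and zero otherwise. Both variables have mean one, and their moments agree through order $d$. Moreover,

$$
\mathbb E(Y^{(0)}-1)_+<\eta,\qquad\mathbb E(Y^{(1)}-1)_+\ge1-1/\rho>1-\eta.
$$

Draw $M$ independent copies $Y_1,\dots,Y_M$ of $Y^{(i)}$ and set $D(u)\propto Y_u$. By the law of large numbers, $\mathrm{TV}(D,U_M)$ converges in probability to $\mathbb E(Y^{(i)}-1)_+$.

Now observe independent counts with laws $\mathrm{Poisson}(\lambda Y_u)$, where $\lambda=2M^{-\eta}$. Ordering the counted items at random produces independent samples from $D$, and there are at least $M^{1-\eta}$ of them with probability $1-o(1)$. Expanding the Poisson probabilities in powers of $\lambda$ shows that the two unconditional laws of a single count differ in total variation by at most

$$
\sum_{r>d}\frac{(2\lambda\rho^d)^r}{r!}=O(\lambda^{d+1}).
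$$

The count vectors therefore differ by $O(M\lambda^{d+1})=o(1)$, which rules out the claimed test. ∎

### C.2 Proof of Theorem 5.4

The upper bound follows from Proposition 4.2(2), with $\tau=1/\log n$, and Proposition 4.2(3). The lower bound has four steps.

**Step 1: parameters.** Fix $\eta>0$ small enough that $\alpha=\varepsilon/(1-5\eta)$ lies in $(0,1/2]$. Set

$$
\Lambda=(1-3\eta)\min\{I/\alpha,n\log2\},\qquad b=\lceil n/\sqrt{\log n}\rceil.
$$

Choose a prime $m\in(b,2b]$ and let

$$
t=\lfloor\Lambda/\log m\rfloor,\qquad M=m^t,\qquad k=\lceil(1+\eta)\Lambda/\log2\rceil.
$$

Since $\Lambda/\log n\to\infty$, we have $t\to\infty$ and $\log M=(1-o(1))\Lambda$. Also $t/b\to0$. For large $n$, we have $b+k\le n$ and $3m\le n$.

**Step 2: a random table reproduces its sampling law.** Let $D$ be any distribution on $\mathbb F_m^t$, and draw the entries of $F$ independently from $D$.

Generate the order by giving each position an independent uniform time in $[0,1]$. The $a$-th and $(a+t)$-th carrier times converge in probability to $1/2$. Thus $|R|/k\to1/2$ and $|W|/k\to0$ in probability.

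Given $W$ and $|R|$, symmetry makes $R$ uniform over

$$
J=\binom{k-|W|}{|R|}
$$

sets. By Stirling's formula, $k^{-1}\log J\to\log2$ in probability. Since $k\log2\ge(1+\eta)\log M$, it follows that $M/J\to0$ in probability.

For a fixed table, the conditional law of $F(R)$ is the empirical distribution of $J$ entries. Its expected distance from $D$, over the table, is at most $\min\{1,\frac12\sqrt{M/J}\}$. The law of $(W,F(R))$ is therefore within expected distance $o(1)$ of $\mathrm{Law}(W)\otimes D$. Lemma C.1 gives, uniformly in $D$,

$$
\mathbb E_F\bigl|\mathrm{TV}(P^F,P^0)-\mathrm{TV}(D,U_M)\bigr|=o(1). \tag{3}
$$

**Step 3: meeting the information budget.** Attach a flag in $\{0,1,2\}$ to every token, which requires $3m\le|\mathcal V|$ symbols. The first revealed token draws its flag with probabilities $(1-2\alpha,\alpha,\alpha)$. Every later token copies that flag.

The denoiser $p$ uses $p^F$ under flag $1$ and $p^0$ otherwise. The denoiser $q$ uses $p^F$ under flag $2$ and $p^0$ otherwise. At states with conflicting flags or unused symbols, both return a fixed prediction.

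Different flags give disjoint outputs, so

$$
\mathrm{TV}(P,Q)=2\alpha\,\mathrm{TV}(P^F,P^0). \tag{4}
$$

The flag is independent of the order. Lemma C.1 therefore gives, for every table and all large $n$,

$$
I(p),I(q)\le\alpha\log M+k\,h_2\!\left(\frac t{b+1}\right)\le\alpha\Lambda+o(\Lambda)\le I.
$$

**Step 4: reduction from sampling.** Suppose an estimator uses at most $M^{1-\eta}$ evaluations. We can simulate it with that many samples from $D$ by filling each table entry when it is first read.

By (3) and (4), with probability $1-o(1)$ the two cases of Lemma C.2 give, respectively,

$$
\mathrm{TV}(P,Q)\le4\alpha\eta\qquad\text{and}\qquad\mathrm{TV}(P,Q)\ge2\alpha(1-2\eta).
$$

The gap is $2\alpha(1-4\eta)>2\varepsilon$. The estimator would distinguish the cases with probability $2/3-o(1)$, contradicting Lemma C.2.

The logarithm of the optimal cost is thus at least

$$
(1-\eta)\log M\ge(1-o(1))(1-\eta)(1-3\eta)(1-5\eta)\min\{I/\varepsilon,n\log2\}.
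$$

Letting $\eta\to0$ proves the formula. The statement without a promise follows by taking $I=n$ and using Proposition 4.2(3). ∎

## D Proof of Theorem 5.5

We use the following result of Sahai and Vadhan (2003). Fix constants $0<\theta_0<\theta_1<1$ with $\theta_0<\theta_1^2$. Given two circuits with uniform input bits, deciding whether their output laws have distance at least $\theta_1$ or at most $\theta_0$ is $\mathsf{SZK}$-complete.

**Membership.** A polynomial-size circuit with uniform input bits can simulate a run to total variation error $0.001$. This reduces our problem to the one above, with $\theta_1=2/3-0.002$ and $\theta_0=1/3+0.002$.

**Hardness.** Take circuits $F_0,F_1:\{0,1\}^k\to\{0,1\}^t$ whose output laws have distance at least $0.9$ or at most $0.1$. Identify their inputs with sets of clocks and their outputs with elements of $\mathbb F_m^t$. Apply the construction of Appendix C.1 with $b=C'(k^2+kt)$ for a large absolute integer $C'$, a prime $m\in(b,2b]$, and $n=b+k$. Circuits for $p^{F_0}$ and $p^{F_1}$ can be constructed in polynomial time.

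Let $T$ be the $a$-th carrier time. Given $T$, each clock belongs to $R$ independently with probability $T$. Since $T$ has the $\mathrm{Beta}(a,b+1-a)$ law, $\mathbb E|T-1/2|=O(b^{-1/2})$. Also, $\Pr(W\ne\varnothing)\le kt/(b+1)$. The law of $(W,R)$ is therefore within

$$
O(k/\sqrt b)+\frac{kt}{b+1}\le0.05
$$

of the law in which $W$ is empty and $R$ is uniform.

By Lemma C.1, $\mathrm{TV}(P^{F_0},P^{F_1})$ differs from the distance between the two circuit laws by at most $0.1$. It is at least $0.8$ in the first case and at most $0.2$ in the second. ∎
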